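\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Universal Combiners for Pattern Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outputs of several classifiers can be pooled by averaging, by an order
statistic, or in many other ways, and the best choice depends on an error
distribution that is seldom known. This article determines how many
classifiers one fixed rule needs in order to compete with all such choices.
We use the independent error model of Tumer and Ghosh, with $L$ classes, an
arbitrary error distribution and no linear approximation. The benchmark is the
best monotone combiner of $N$ classifiers, chosen separately at each input with
knowledge of the error distribution. We first construct a training-free
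combiner that uses $NT$ classifiers, up to logarithmic factors. Wherever some
class has posterior at least $1/T$, its added error is at most $12$ times the
benchmark, apart from a negligible term. Elsewhere a larger constant and an
additive term $T^{-3/2}$ suffice. We then show that the exponent $3/2$ cannot be
improved, even by a combiner that knows the error distribution. Consequently,
matching the benchmark within a constant factor and a tolerance $\varepsilon$
takes $N\min\{L,\varepsilon^{-2/3}\}^{1+o(1)}$ classifiers, up to logarithmic
factors.
\end{abstract}

\section{Introduction}

A well trained classifier provides noisy estimates of the posterior class
probabilities. The noise causes an \emph{added error} on top of the Bayes
error, and pooling several classifiers is a standard way to reduce it. The
designer must then choose a pooling rule. Averaging suits Gaussian errors, the
median suits heavy tails, and the maximum can be far better than both when the
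errors have a sharp upper limit. The same choice arises when an ensemble of
reward models selects one of many candidate answers~\cite{coste}.

Tumer and Ghosh~\cite{tg96,tg99} quantified the added error of linear and order
statistics combiners by linearizing the posteriors around the boundary between
two locally dominant classes. Later studies compared particular rules under
particular error models~\cite{fumera,kittler,kuncheva}. The experiments
in~\cite{tg99} led its authors to doubt that any one combiner is best in all
circumstances. We ask how close a single combiner can come.

Parts of this question have been studied in statistics and computer science.
Choosing the largest observation is optimal among symmetric rules when each
class has a real sufficient statistic with monotone likelihood
ratio~\cite{bahadur,lehmann}. For a single location parameter, adaptation to an
unknown symmetric density is possible asymptotically~\cite{stone}. Compton and
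Valiant~\cite{cv} achieved it in finite samples, up to logarithms, for mixtures
of a bounded number of symmetric log-concave densities. They also showed that
the two-point testing rate is unattainable over all symmetric unimodal
densities. Wang and Gao~\cite{wg} removed the logarithms for symmetric
log-concave densities and for a somewhat larger class. For selection among many
alternatives, Mahdian, Mao and Wang~\cite{mmw} approximate the optimal
worst-case regret when the noise distributions are known. Chen, Gopi, Mao and
Schneider~\cite{cgms} study ranking from pairwise comparisons, and measure an
algorithm by the extra samples it needs relative to one tailored to the
instance. We adopt that measure.

The analysis given here:
\begin{itemize}
\item holds for every error distribution, without moment or shape conditions;
\item compares added errors separately at every vector of posteriors, for any
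number of classes; and
\item takes as its benchmark all \emph{monotone} combiners, which include
averages with nonnegative weights, order statistics and trimmed means.
\end{itemize}
Let $E^*_N$ be the least added error of a monotone combiner of $N$ classifiers.
Fix a constant $D\ge7000$, and let $M(L,N,\varepsilon)$ be the least number of
classifiers with which one combiner achieves added error at most
$DE^*_N+\varepsilon$ for all posteriors and all error distributions. Our main
result is that, for every $\gamma\in(0,1)$,
\begin{equation}\label{eq:main}
N\,Q^{1-\gamma}\;\le\;M(L,N,\varepsilon)\;\le\;C\,N\,Q\,
\log^4\frac{LN}{\varepsilon},
\qquad Q=\min\{L,\varepsilon^{-2/3}\},
\end{equation}
once $Q\ge Q_0(\gamma,D)$. Here $C$ is an absolute constant. The polynomial
cost arises only when many classes are nearly tied. Where the largest posterior
is bounded away from zero, a polylogarithmic factor suffices.

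Section~\ref{sec:model} sets up the model and reduces any monotone combiner to
a test applied to one class at a time. Section~\ref{sec:univ} constructs the
universal combiner and bounds its added error, first for few and then for many
dominant classes (Theorems~\ref{th:few} and~\ref{th:many}).
Section~\ref{sec:lower} derives the lower bound (Theorem~\ref{th:lower}) and
Equation~\ref{eq:main}. Section~\ref{sec:disc} discusses the scope of the
results.

\section{Added Error and Monotone Combiners}\label{sec:model}

\subsection{Background}

Fix an input, and let $p_1,\dots,p_L$ be the posteriors of the $L\ge2$ classes.
As in~\cite{tg99}, the output of classifier $m$ for class $i$ is
\[
f_i^m=p_i+\eta_i^m ,
\]
where the errors $\eta_i^m$ are independent with a common distribution $F$ on
$\R$. This distribution is arbitrary and may change with the input. We write
$P_i$ for the distribution of $f_i^m$, and call the vector of all outputs for
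class $i$ its \emph{row}.

A combiner $\phi$ is a measurable map from the $L$ rows to a probability vector
$(\phi_1,\dots,\phi_L)$, from which the decision is drawn. With
$\pi_i=\Ex\phi_i$ and the \emph{gaps} $\Delta_i=\max_jp_j-p_i$, its added error
at the input is
\[
E_{add}(\phi)=\sum_i\Delta_i\pi_i .
\]
The average of this quantity over inputs is exactly the error rate minus the
Bayes error. Our upper bounds hold at each input, so they can be averaged over
any input distribution.

A combiner is \emph{symmetric} if permuting the rows permutes the $\phi_i$ in
the same way. It is \emph{monotone} if it is symmetric and raising an output of
class $i$ never increases $\phi_k$ for $k\ne i$. For example, one may apply any
nondecreasing function to each row and select the largest value, breaking ties
uniformly. We define
\[
E^*_N=\inf\{E_{add}(\phi):\ \phi\text{ is a monotone combiner of $N$
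classifiers}\}.
\]
The infimum is taken after $F$ and the posteriors are fixed. Symmetry prevents
the benchmark from simply naming the best class.

In Sections~\ref{sec:model} and~\ref{sec:univ} we number the classes so that
$p_1\ge\dots\ge p_L$. The combiners do not use this numbering. The
distributions $P_1,\dots,P_L$ then decrease stochastically.

\subsection{Reduction to a Single Class}

Let $\phi$ be a monotone combiner of $N$ classifiers. For $x\in\R^N$, let
$a(x)$ be the probability that $\phi$ selects the \emph{worst} class $L$ when
row $L$ is set to $x$ and the other rows are random. (In auction theory such a
function is called an interim allocation~\cite{myerson}.) Since
$\phi_L=1-\sum_{k\ne L}\phi_k$, the function $a$ is nondecreasing. Put
$w_k=\int a\,dP_k^N$.

Clearly $w_L=\pi_L$. For $k<L$, let $\Ex'$ denote expectation when row $L$ is
drawn from $P_k^N$ instead of $P_L^N$. Rows $k$ and $L$ then have the same
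distribution, so $w_k=\Ex'\phi_L=\Ex'\phi_k$. This change raises row $L$
stochastically. Raising row $L$ cannot increase $\phi_k$, and it cannot
decrease $\phi_k+\phi_L=1-\sum_{j\ne k,L}\phi_j$. Therefore $w_k\le\pi_k$ and
$2w_k\ge\pi_k+\pi_L$, and we obtain
\begin{equation}\label{eq:single}
\frac{\pi_k}{2}\;\le\;w_k=\int a\,dP_k^N\;\le\;\pi_k\qquad\text{for every }k.
\end{equation}
Up to a factor of two, then, every monotone combiner behaves like one
nondecreasing test applied separately to each row.

\section{Universal Combining}\label{sec:univ}

\subsection{The Combiner}

The combiner $univ$ has parameters $N$, $T\ge1$ and $\delta\in(0,1)$. Let
$\ell=\log(2LNT/\delta)$ and
\[
k_0=\lceil BT\ell\rceil,\qquad \tau=100k_0,\qquad \lambda=1/\tau,\qquad
s=2+2\log\tau,
\]
\[
\theta_0=(N\tau)^{-1/2},\qquad \omega=\frac{\theta_0}{32s},\qquad
\kappa=\log\frac{100L^2N\tau T}{\delta}.
\]
Since $\kappa+\log(1/\omega)=O(\ell+\log B)$, we can choose the absolute
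constant $B$ so that
\begin{equation}\label{eq:c0}
\frac{\kappa+\log(1/\omega)}{k_0}\le\frac{c_0}{T},
\end{equation}
where $c_0\le10^{-7}$ is an absolute constant fixed at the end of
Section~\ref{sec:valid}. In particular $k_0\ge T/c_0$.

The classifiers are divided into three blocks. The size of the first is the
least positive integer $n_1$ with $2Ln_1e^{-n_1\omega^2}\le\delta/2$. The other
two have size $N\tau$. The total is $O(NT\ell^4)$. All ties below are broken
uniformly at random.

\begin{enumerate}
\item \emph{Screening.} Let $\hat\theta_i(t)$ be the arcsine of the square root
of the fraction of first-block outputs for class $i$ that exceed $t$. Put
$d(i,j)=\sup_t(\hat\theta_i(t)-\hat\theta_j(t))$. The survivors are
\[
S=\{j:\ d(i,j)\le6\omega\text{ for all }i\}.
\]
If $S$ is empty, replace it by the set of all classes. If $|S|\le k_0$, draw a
provisional class uniformly from $S$ and go to Step~4.

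\item \emph{Ranking.} Order $S$ by decreasing value of the $max$ combiner on
the second block. For $k\in\mathcal K=\{k_0,2k_0,4k_0,\dots\}\cap[1,|S|]$, let
$S_k$ consist of the first $k$ classes.

\item \emph{Validation.} A \emph{probe} is a function
$\sigma(y)=1/(1+e^{-(y-t)/R})$, where $t$ is a second-block output and the
scale $R\in[T^{-3/2},2/T]$ is an integer power of two. Let $\hat u$ and
$\hat v$ be the averages of $\sigma$ and $\sigma(1-\sigma)$ over the
third-block outputs of $S$. The probe is \emph{usable} if
\[
\hat v\ge10^{-5}\max\{\hat u,R/N\}.
\]
Take a usable probe of largest scale, and let $\hat k\in\mathcal K$ maximize
its average over the third-block outputs of $S_k$. If no probe is usable, let
$\hat k=k_0$. Draw a provisional class uniformly from $S_{\hat k}$.

\item \emph{Correction.} Say that $i$ \emph{beats} $j$ if $d(i,j)>2\omega$.
Starting from the provisional class, repeatedly move to a class that beats the
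current one. Stop when there is none, or after $L$ moves, and output the
current class.
\end{enumerate}

\subsection{Analysis of Screening}

Step~1 uses a confidence band of the Berk--Jones type~\cite{berk}. Square root
comparisons of counts play a similar role in~\cite{cv}. Define
\[
\theta_i(t)=\arcsin\sqrt{P_i((t,\infty))},\qquad
\rho_j=\sup_t\,(\theta_1(t)-\theta_j(t)).
\]
Note that $p_i\le p_j$ implies $\theta_i\le\theta_j$ and $\rho_i\ge\rho_j$.

Let $\hat G(y)$ be the fraction of $n_1$ independent uniform variables that lie
below $y$. Suppose that $\hat G(y)=m/n_1$ and
$\arcsin\sqrt{m/n_1}>\arcsin\sqrt y+\omega$ for some $y$. Then
$\hat G(y_m)\ge m/n_1$, where $y_m=\sin^2(\arcsin\sqrt{m/n_1}-\omega)$. By
Jensen's inequality, the binary relative entropy between $m/n_1$ and $y_m$ is
at least $-2\log\cos\omega\ge\omega^2$. By Chernoff's bound, each of these at
most $n_1$ events has probability at most $e^{-n_1\omega^2}$. Downward
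deviations are handled in the same way. Applying the quantile transform to each
class, we find that
\begin{equation}\label{eq:band}
\sup_{i,t}|\hat\theta_i(t)-\theta_i(t)|\le\omega
\end{equation}
with probability at least $1-\delta/2$.

For the rest of Section~\ref{sec:univ} we condition on a first block that
satisfies Equation~\ref{eq:band}. Since $d(i,j)\le\rho_j+2\omega$ for every
$i$, and $d(1,j)\ge\rho_j-2\omega$, we have
\begin{equation}\label{eq:S}
\{j:\rho_j\le4\omega\}\subseteq S\subseteq\{j:\rho_j\le\rho\},\qquad
\text{where }\rho=8\omega=\frac{\theta_0}{4s}.
\end{equation}
Moreover, if $i$ beats $j$ then $p_i>p_j$. Hence Step~4 never increases the
gap, and it ends at a class $i$ that is not beaten by class $1$. This class has
$\rho_i\le4\omega$.

\subsection{Comparing the Surviving Classes}\label{sec:compare}

We next show that a monotone test can strongly favor class $1$ over another
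survivor only through rare, high outputs. We pass to a least favorable pair of
distributions, in the spirit of~\cite{huber}. The calculation is related to the
fact that threshold tests retain Hellinger distance up to a
logarithm~\cite{pjl}.

Let $V$ have density $\sin2\vartheta$ on $[0,\pi/2]$, so that
$\Pr(V<\vartheta)=\sin^2\vartheta$. Define the nonincreasing function
\[
g(\vartheta)=\inf\{t:P_1((t,\infty))\le\sin^2\vartheta\}\qquad
(0<\vartheta<\pi/2),
\]
with $g=-\infty$ from $\pi/2$ onwards. Then $g(\vartheta)>t$ exactly when
$\vartheta<\theta_1(t)$. Thus $g(V)$ has distribution $P_1$, and by
Equation~\ref{eq:S}, $g(V+\rho)$ is stochastically smaller than $P_k$ for every
$k\in S$.

Let $t_0=g(\theta_0)$. Call an output \emph{high} if it exceeds $t_0$, and let
$\bar x$ be the vector $x$ with its high entries replaced by $t_0$. For every
class $j$,
\begin{equation}\label{eq:high}
N\,P_j((t_0,\infty))\le N\theta_0^2=\lambda .
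\end{equation}

Let $\mu$ and $\nu$ be the distributions of $\max(V,\theta_0)$ and
$\max(V+\rho,\theta_0)$. The ratio $r=d\mu/d\nu$ is
\[
\frac{\sin^2\theta_0}{\sin^2(\theta_0-\rho)}\ \text{ at }\theta_0,\qquad
\frac{\sin2\vartheta}{\sin(2\vartheta-2\rho)}\ \text{ on }(\theta_0,\pi/2),
\qquad 0\ \text{ beyond}.
\]
Since $\sin y/y$ decreases on $(0,\pi)$, we have
$r\le(1-\rho/\theta_0)^{-2}\le1+1/s$. Adding the contributions of the three
regions gives
\[
\chi^2:=\int(r-1)^2d\nu\le\frac{\theta_0^2}{s^2}
+\int_{\theta_0}^{\pi/2}\frac{4\rho^2\,d\vartheta}{\sin(2\vartheta-2\rho)}
+\sin^2\rho\le\rho^2\Big(17+4\log\frac1\rho\Big).
\]
As $s^2N\rho^2=\lambda/16$, Equation~\ref{eq:c0} yields
\begin{equation}\label{eq:chi}
2s^2N\chi^2\le c_0/T\le1 .
\end{equation}

On $[0,1+1/s]$, Taylor's theorem gives $r^s\le1+s(r-1)+2s^2(r-1)^2$. For
$n\le N$, the ratio $\Pi=d\mu^n/d\nu^n$ therefore satisfies
$\int\Pi^s\,d\nu^n\le(1+2s^2\chi^2)^n\le e$. It follows that
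\[
\mu^n(\Pi>e)\le e^{1-s}\int\Pi^s\,d\nu^n\le e^{2-s}=\lambda^2 .
\]
So the $\mu^n$-integral of any function with values in $[0,1]$ is at most $e$
times its $\nu^n$-integral, plus $\lambda^2$. Let $h:\R^n\to[0,1]$ be
nondecreasing, extend it to entries $-\infty$ by taking infima, and compose it
with $g$ in each coordinate. We obtain
\begin{equation}\label{eq:compare}
\int h(\bar x)\,dP_1^n\le e\int h(\bar x)\,dP_k^n+\lambda^2
\qquad(k\in S,\ n\le N).
\end{equation}

\subsection{Combining with Few Dominant Classes}\label{sec:few}

Fix a monotone combiner $\phi$ of $N$ classifiers. Let $A=E_{add}(\phi)$, and
let $a$ and $w_k$ be as in Equation~\ref{eq:single}. If $A\ge p_1/4$, every
decision has gap at most $4A$. We therefore assume $A<p_1/4$, and define the
set of good classes $G=\{j:\Delta_j\le2A\}$. By Markov's inequality, $\phi$
selects a good class with probability at least $1/2$. Each good class has
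posterior above $p_1/2$. Hence
\begin{equation}\label{eq:G}
|G|\le\frac2{p_1},\qquad \sum_{j\in G}w_j\ge\frac14,\qquad
\sum_kw_k\le1,\qquad \sum_k\Delta_kw_k\le A .
\end{equation}

If some $j\in G$ has $\rho_j>4\omega$, the final class $i$ has $\rho_i<\rho_j$.
Then $p_i>p_j$, and the final gap is at most $2A$. Otherwise $G\subseteq S$,
\emph{which we assume from now on}. Write $\Delta(S')$ for the average gap in a
set $S'$. It suffices to bound this average for the set from which the
provisional class is drawn.

Suppose that $|G|\le k_0$. As $a$ is nondecreasing, $w_1$ is the largest of the
$w_j$. For $k\in S$, Equations~\ref{eq:high} and~\ref{eq:compare} give
\[
\frac1{4|G|}\le w_1\le\int a(\bar x)\,dP_1^N+\lambda
\le e\,w_k+\lambda^2+\lambda\le e\,w_k+\frac1{50|G|}.
\]
Thus $w_k\ge1/(12|G|)$ for all $k\in S$. By Equation~\ref{eq:G},
\begin{equation}\label{eq:few}
|G|\le k_0\quad\Longrightarrow\quad |S|\le12|G|\ \text{ and }\
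\Delta(S)\le12A .
\end{equation}
If $p_1\ge1/T$, then $|G|\le2T\le k_0$, so $|S|\le24T\le k_0$ and the
provisional class is uniform on $S$. The failure of Equation~\ref{eq:band}
contributes at most $\delta/2$ to the added error. Taking the infimum over
$\phi$ proves the following.

\begin{theorem}\label{th:few}
The combiner $univ$ uses $O(NT\log^4(2LNT/\delta))$ classifiers. For every
error distribution and all posteriors with $\max_ip_i\ge1/T$,
\[
E_{add}(univ)\le12\,E^*_N+\delta .
\]
\end{theorem}

When $F$ has a log-concave density, Theorem~\ref{th:few} also holds with the
infimum taken over \emph{all symmetric} combiners. To prove this, it is enough
to show that $\pi_k\ge1/(12|G|)$ for $k\in S$, and to use $\pi_k$ in place of
$w_k$ above. Here $P_1$ and $P_k$ have a monotone likelihood ratio, so the most
powerful tests of $P_k$ against $P_1$ are half-lines. At level
$\sin^2\vartheta$ their power is at most $\sin^2\min(\vartheta+\rho,\pi/2)$,
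which is attained by a test of $V+\rho$ against $V$. Blackwell's theorem for
dichotomies~\cite{blackwell} says that such domination at every level makes
$(P_k,P_1)$ the image of the distributions of $(V+\rho,V)$ under a Markov
kernel. With $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, it follows that
\[
H^2(P_1,P_k)\le H^2(V,V+\rho)\le2\theta_0^2+\chi^2\le\frac{c_0}{NT},
\]
by Equations~\ref{eq:c0} and~\ref{eq:chi}. Some $j\in G$ has
$\pi_j\ge1/(2|G|)$. Exchanging the distributions of rows $j$ and $k$ turns
$\pi_j$ into $\pi_k$. Therefore
\[
(\sqrt{\pi_j}-\sqrt{\pi_k})^2\le2NH^2(P_j,P_k)\le\frac{8c_0}{T}
\le\frac{16c_0}{|G|},
\]
which gives the required bound on $\pi_k$.

\subsection{Combining with Many Dominant Classes}

We return to arbitrary $F$ and monotone $\phi$, and keep the assumptions
$A<p_1/4$ and $G\subseteq S$. If $|S|\le k_0$, Equation~\ref{eq:few} applies.
If $p_1\le T^{-3/2}$, every gap is at most $T^{-3/2}$. It remains to treat the
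case
\begin{equation}\label{eq:case}
|S|>k_0,\qquad T^{-3/2}<p_1<1/T .
\end{equation}
In this case $|G|\lambda^2\le2T^{3/2}/\tau^2\le1/100$.

\subsubsection{Reduction to a Threshold}

It is now unlikely that any good class has two high outputs among $N$. This
allows us to replace the test $a$ by a threshold on a single output. Let
$a(y,\bar x_{-m})$ be the value of $a$ when entry $m$ equals $y$ and the other
entries are clipped at $t_0$. Define
\[
b=\int a(\bar x)\,dP_1^N,\qquad
\alpha_m(y)=\int a(y,\bar x_{-m})\,dP_1^{N-1},
\]
\[
\beta(y)=\mathbf 1\{y>t_0\}\,\frac1N\sum_{m=1}^N(\alpha_m(y)-4\lambda)_+ .
\]
The function $\beta$ is nondecreasing, with values in $[0,1]$. Separate the
rows with no, one, and several high entries. Since $P_1$ dominates $P_j$,
Equation~\ref{eq:high} gives
\begin{equation}\label{eq:wup}
w_j\le b+\sum_m\int_{y>t_0}\alpha_m\,dP_j+\lambda^2
\le b+N\int\beta\,dP_j+5\lambda^2 .
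\end{equation}

For a bound in the other direction, let $k\in S$ and fix entry $m$ of its row
at a value $y>t_0$. By Equations~\ref{eq:high} and~\ref{eq:compare}, the
integral of $a$ over the event that no other entry is high is at least
\[
\frac{\alpha_m(y)-\lambda^2}{e}-\lambda\ \ge\ \frac{\alpha_m(y)-4\lambda}{e},
\]
and it is also nonnegative. The events ``only entry $m$ is high'' are disjoint.
Summing over them, and also applying Equation~\ref{eq:compare} to $a$ itself,
we get
\begin{equation}\label{eq:wlow}
w_k\ge\frac Ne\int\beta\,dP_k\qquad\text{and}\qquad
w_k\ge\frac{b-\lambda^2}{e}\qquad(k\in S).
\end{equation}

Summing Equation~\ref{eq:wup} over $G$ gives
$|G|b+N\sum_{j\in G}\int\beta\,dP_j\ge1/5$. If $|G|b\ge1/10$, then
$w_k\ge1/(31|G|)$ on $S$ by Equation~\ref{eq:wlow}, and so $\Delta(S)\le31A$.

Otherwise consider the sets $I_z=\{\beta>z\}$, $0<z<1$. Each is empty or an
upper half-line in $(t_0,\infty)$. Put
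\[
\Lambda(z)=N\sum_{j\in G}P_j(I_z),\qquad
\Gamma(z)=N\sum_{k\in S}\Delta_kP_k(I_z).
\]
Then $\int_0^1\Lambda\ge1/10$, while $\int_0^1\Gamma\le eA$ by
Equations~\ref{eq:G} and~\ref{eq:wlow}. The set where $\Lambda\ge1/20$
contributes at least $1/20$ to $\int\Lambda$. Since $20e<55$, it contains a
point where $\Gamma\le55A\Lambda$. The corresponding half-line $I$ satisfies
\begin{equation}\label{eq:I}
N\sum_{j\in G}P_j(I)\ge\frac1{20},\qquad
\sum_{k\in S}\Delta_kP_k(I)\le55A\sum_{j\in G}P_j(I).
\end{equation}
If $P_k(I)\ge P_1(I)/2$ for all $k\in S$, this gives $\Delta(S)\le110A$. If
not, then $P_1(I+p_1)<P_1(I)/2$, because
$P_k(I)=P_1(I+\Delta_k)\ge P_1(I+p_1)$. We have shown that one of the following
holds:
\begin{itemize}
\item[(a)] $\Delta(S)\le110A$; or
\item[(b)] an upper half-line $I\subseteq(t_0,\infty)$ satisfies
Equation~\ref{eq:I} and $P_1(I+p_1)<P_1(I)/2$.
\end{itemize}
The case that holds, and the set $I$, do not depend on the second and third
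blocks.

\subsubsection{Analysis of Ranking}

Let $Y_j$ be the largest second-block output of class $j$. Random tie-breaking
amounts to ordering the pairs $(Y_j,\xi_j)$ lexicographically, with independent
uniform $\xi_j$. Fix an upper set in this order, and mark the classes of $S$
whose pairs lie in it. Let $q_j$ be the probability that $j$ is marked, and
suppose that $2k\le\sum_Sq_j\le4k$ for some $k\in\mathcal K$.

At least $k$ classes are marked, except with probability
$e^{-k/4}\le e^{-\kappa}$. In that case all of $S_k$ is marked. A sum $X$ of
independent variables in $[0,1]$ satisfies
$\Pr(X>2\Ex X+\kappa)\le e^{-\kappa}$, since $\Ex e^X\le e^{(e-1)\Ex X}$. Apply
this to the gaps of the marked classes divided by $p_1$. With probability at
least $1-2e^{-\kappa}$,
\begin{equation}\label{eq:rank}
\Delta(S_k)\le\frac{2\sum_S\Delta_jq_j+p_1\kappa}{k}
\le8\,\frac{\sum_S\Delta_jq_j}{\sum_Sq_j}+\frac{c_0}{T^2}.
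\end{equation}

In case (a), consider any $k\in\mathcal K$. If $2k>|S|$, then
$\Delta(S_k)\le2\Delta(S)$. Otherwise choose the upper set so that
$\sum_Sq_j=2k$, which is possible because the pairs have no atoms. The $q_j$
and the $\Delta_j$ are oppositely ordered, so the ratio in
Equation~\ref{eq:rank} is at most $\Delta(S)$.

In case (b), mark $j$ when $Y_j\in I$. As $N\tau P_j(I)\le1$, we have
$N\tau P_j(I)/2\le q_j\le N\tau P_j(I)$. By Equation~\ref{eq:I},
$\sum_Sq_j\ge\tau/40>2k_0$, so a suitable $k\in\mathcal K$ exists. The ratio in
Equation~\ref{eq:rank} is then at most $110A$.

Outside the exceptional events we therefore have
\begin{equation}\label{eq:Sk}
\Delta(S_k)\le880A+c_0T^{-2}
\end{equation}
for \emph{every} $k\in\mathcal K$ in case (a), and for \emph{some}
$k\in\mathcal K$ in case (b). Validation matters only in case (b), which we now
assume.

\subsubsection{Analysis of Validation}\label{sec:valid}

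For a probe $\sigma$, let $u(p)$ and $v(p)$ be the expectations of $\sigma$ and
$\sigma(1-\sigma)$ at the output $p+\eta$. Write $u=u(p_1)$ and $v=v(p_1)$.
Then $u'(p)=v(p)/R$. The logarithms of $\sigma$ and $\sigma(1-\sigma)$ are both
$1/R$-Lipschitz. If $R\ge p_1$, the functions $u(\cdot)$ and $v(\cdot)$
therefore vary by a factor of at most $e$ on $[0,p_1]$, and
\begin{equation}\label{eq:linear}
\frac{v}{eR}\,\Delta_j\le u-u(p_j)\le\frac{ev}{R}\,\Delta_j .
\end{equation}
Such a probe measures gaps on a nearly linear scale, whatever $F$ may be.

\paragraph{A sensitive probe exists.}
Let $t^*$ be the endpoint of $I$. The set $W=I\setminus(I+p_1)$ lies in
$[t^*,t^*+p_1]$, and $P_1(W)\ge P_1(I)/2$. An output of any class thus lies in
$[t^*-p_1,t^*+p_1]$ with probability at least $P_1(I)/2$. By
Equation~\ref{eq:I}, $N|G|P_1(I)\ge1/20$. Hence some second-block output $t$
lies in this interval, except with probability $e^{-\tau/40}\le e^{-\kappa}$.

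Take this $t$ and the power of two $R\in[p_1,2p_1)$. By
Equation~\ref{eq:case} they define a probe. It has $\sigma\ge1/4$ on $W$ and
$1-\sigma\ge1/9$ on $(-\infty,t^*+p_1]$. Let $u_-$ be the $P_1$-integral of
$\sigma$ over the latter set. Then
\[
u_-\ge\frac{P_1(I)}8,\qquad u\le u_-+\frac{P_1(I)}2\le5u_-,\qquad
v\ge\frac{u_-}9 .
\]
Also $NP_1(I)\ge1/(20|G|)\ge p_1/40\ge R/80$. This probe therefore satisfies
\begin{equation}\label{eq:probe}
v\ge\frac1{6000}\max\{u,R/N\}.
\end{equation}

\paragraph{The selected probe is sensitive.}
Condition also on the second block and its ranking, and put
$\zeta=\kappa/(k_0N\tau)\le c_0/(NT^2)$. Each average in Step~3 involves at
least $k_0N\tau$ independent variables in $[0,1]$. If its expectation is $m$,
Bernstein's inequality bounds its deviation by
\begin{equation}\label{eq:bern}
\sqrt{2m\zeta}+\zeta\ \le\ m/2+2\zeta,
\end{equation}
except with probability $2e^{-\kappa}$. There are at most $2LN\tau T$ probes,
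with at most $2L$ averages for each. All the exceptional events of the second
and third blocks together thus have probability at most
$(8L^2N\tau T+2L+1)e^{-\kappa}\le\delta/2$. Assume that none occurs.

Every probe has $\zeta\le c_0R/N$. For a probe with $R\ge p_1$,
Equation~\ref{eq:bern} gives
\[
\tfrac16\max\{u,R/N\}\le\max\{\hat u,R/N\}\le2\max\{u,R/N\},\qquad
\tfrac v6-2\zeta\le\hat v\le5v+2\zeta .
\]
Since $c_0\le10^{-7}$, the probe of Equation~\ref{eq:probe} is usable. The
selected probe has the largest usable scale, so it too has $R\ge p_1$. The same
inequalities then show that the selected probe satisfies
\begin{equation}\label{eq:selected}
v\ge10^{-7}\max\{u,R/N\}.
\end{equation}

\paragraph{The selected set is nearly the best.}
Compare the averages of the selected probe on $S_{\hat k}$ and on any $S_k$.
Equations~\ref{eq:linear}, \ref{eq:bern} and~\ref{eq:selected} give
\begin{align*}
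\Delta(S_{\hat k})&\le e^2\Delta(S_k)
+\frac{2eR}{v}\big(\sqrt{2u\zeta}+\zeta\big)\\
&\le e^2\Delta(S_k)+2e\cdot10^7\big(\sqrt{2RN\zeta}+N\zeta\big).
\end{align*}
Here $RN\zeta\le2c_0T^{-3}$ and $N\zeta\le c_0T^{-2}$. Take $k$ as in
Equation~\ref{eq:Sk}. For a small enough absolute constant $c_0$, we get
$\Delta(S_{\hat k})\le7000A+T^{-3/2}$.

This covers all cases. The exceptional events of the three blocks have total
probability at most $\delta$, and every gap is at most $1$. Taking the infimum
over $\phi$ proves the following.

\begin{theorem}\label{th:many}
For every error distribution and all posteriors, the combiner of
Theorem~\ref{th:few} satisfies
\[
E_{add}(univ)\le7000\,E^*_N+T^{-3/2}+\delta .
\]
\end{theorem}

\section{Limits of Universal Combining}\label{sec:lower}

\subsection{Introduction}

We now show that the exponent in Theorem~\ref{th:many} is optimal. Among $K$
tied classes we lower about $\sqrt K$, too few to be noticed, by one of several
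possible amounts. The error density has one steep descent for each amount. A
threshold at the right descent rejects the lowered classes very effectively.
However, outputs near the descents are so rare that no class has one near every
descent. Any selected class is therefore a poor choice for at least one of the
amounts.

Fix $\gamma\in(0,1)$ and $D\ge1$. In this section $c$ and $C$ are positive
constants that depend only on $\gamma$ and $D$, and $K\le L$ is large in terms
of these two numbers. The auxiliary symbols of Section~\ref{sec:univ} are
reused with new meanings.

\subsection{The Error Density and the Posteriors}

Let $r=\lceil2/\gamma\rceil$ and $J=r+1$. For $w=1,\dots,J$ define recursively
\[
b_w=1+H_1+\dots+H_{w-1},\qquad H_w=rb_w+J+3 .
\]
Fix an integer $n\ge\max\{H_J,90JD\}$. Put $d_w=n^w$ for $w\le J+1$, and let
$s_1=0$ and $s_{w+1}=s_w+2d_w$. We assume for now that $K=z^2n^J$ for an
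integer $z$.

Let $h$ be the continuous function on $[0,\infty)$ with $h(0)=0$ that is
constant on $[s_w,s_w+d_w]$ and rises linearly by $H_w$ on
$[s_w+d_w,s_{w+1}]$, for each $w\le J$, and has slope $1/d_{J+1}$ beyond
$s_{J+1}$. Thus $h(s_w)=b_w-1$ for $w\le J$. With
\[
q=\frac{K^{\gamma/2-1}}{N},\qquad y^*=s_{J+1}+d_{J+1}\log K,
\]
let $Y$ have the unimodal density
\[
g(y)=\frac qZ\times
\begin{cases}e^{qy},&y<0,\\ n^{-h(y)},&0\le y\le y^*,\\ 0,&y>y^*.\end{cases}
\]
Since $s_{J+1}\le n^{J+1}$, every $y_0\in[0,s_{J+1}]$ satisfies
\begin{equation}\label{eq:tail}
\int_{y_0}^\infty n^{-h(y)}dy\le2n^{J+1}n^{-h(y_0)} .
\end{equation}
In particular, the normalizing constant $Z$ lies in $[1,2]$. The errors are
distributed as $uY$, where $u=1/(Ky^*)$. They may be centered afterwards, since
subtracting a known constant from all outputs changes nothing.

Call $K$ of the classes \emph{active}, and give the others posterior zero. Put
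$a=u/z$ and $p^\circ=1/K+a$. A posterior vector of \emph{type} $w$ is generated
as follows. Divide the active classes into fixed groups of size $zd_w$. In each
group, independently, choose one class uniformly and give it the \emph{lowered}
posterior $p^\circ-ud_w$. Give the other active classes posterior $p^\circ$.
These numbers are nonnegative, because $ud_w\le1/K$, and they sum to
$1+Ka-Ka=1$. Note that
\begin{equation}\label{eq:a}
a\ge cK^{-3/2}/\log K .
\end{equation}

We express each output $f$ in the coordinate $y=(f-p^\circ)/u$. An active class
then has density $g(y+d_w)$ if it is lowered, and $g(y)$ otherwise. Inactive
classes always have $y<0$, because $uy^*<p^\circ$.

\subsection{Added Error of the Tailored Combiners}

Let $\phi^w$ mark each class for which one of $N$ outputs has $y\ge s_w+d_w$.
It selects uniformly among the marked classes, or among all classes if none is
marked. This is the $max$ combiner applied to thresholded outputs, so it is
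monotone.

Consider any posterior vector of type $w$. An output of an active class that is
not lowered reaches the threshold with probability $m=\Pr(Y\ge s_w+d_w)$. As
$h$ has slope at most $1$, we have $m\ge(q/Z)n^{-b_w}$. For a lowered class the
probability is $m'=\Pr(Y\ge s_{w+1})$. Equation~\ref{eq:tail} gives
\[
m'/m\le2n^{J+2-H_w}=2n^{-rb_w-1}.
\]

At least $K/2$ active classes are not lowered. Since $Nm\le1$, each of them is
marked with probability at least $Nm/2$. The number $X$ of them that are marked
is binomial, so $\Ex[1/(1+X)]\le1/\Ex X\le4/(KNm)$. A given lowered class is
therefore marked and selected with probability at most $4m'/(Km)$. The gaps of
the lowered classes sum to $Ka$. Inactive classes are never marked, and the
probability that no class is marked is at most
$e^{-KNm/4}\le\exp(-cK^{\gamma/2})$. For large $K$ we conclude that
\begin{equation}\label{eq:tailored}
E^*_N\le8a\,n^{-rb_w-1}+\exp(-cK^{\gamma/2})\le9a\,n^{-rb_w-1}.
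\end{equation}

\subsection{Added Error of an Arbitrary Combiner}

Let $\psi$ be any combiner of $M\le2NK^{1-\gamma}$ classifiers, so that
$Mq\le2K^{-\gamma/2}$. As a reference distribution $\mathbb P_0$, give all
active outputs the density $g$ and leave the inactive rows unchanged. For
$y\le y^*$ let $\Lambda_w(y)=g(y+d_w)/g(y)$. Then:
\begin{itemize}
\item[(i)] $\Lambda_w(y)\le e^{qd_J}$ for all $y$;
\item[(ii)] $\Lambda_w(y)=e^{qd_w}\ge1$ for $y\le-d_J$;
\item[(iii)] $\Lambda_w(y)\ge n^{-b_w}$ if $y\le y^*-d_J$ and
$y\notin[s_w,s_{w+1})$.
\end{itemize}
The first two are immediate. For (iii), first let $y<s_w$. Either $y+d_w<0$ and
the ratio exceeds $1$, or $h(y+d_w)\le b_w-1$ while $g(y)\le q/Z$. Next let
$y\ge s_{w+1}$. There the slope of $h$ is at most $n/d_{w+1}=1/d_w$, so
$h(y+d_w)-h(y)\le1$.

For an active class $j$, let $\Lambda_{w,j}$ be the product of $\Lambda_w$ over
its row. By (i), $\Lambda_{w,j}\le2$ for large $K$. Under $\mathbb P_0$ each
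factor has mean $1$ and variance at most
$(e^{qd_J}-1)^2+\Pr(Y>-d_J)\le Cq$. Hence $\Lambda_{w,j}$ has mean $1$ and
variance at most $CMq$.

For a random posterior vector of type $w$, the density $Z_w$ of the outputs
relative to $\mathbb P_0$ is the product of the group averages of
$\Lambda_{w,j}$. There are $K/(zd_w)$ groups, each of size $zd_w$. Thus $Z_w$
has mean $1$ and
\[
\mathrm{Var}_0(Z_w)\le\exp\Big(\frac{K}{(zd_w)^2}\,CMq\Big)-1
\le CK^{-\gamma/2}.
\]

Let $\mathcal E$ be the event that $Z_w\ge1/2$ for all $w$, that no active row
has more than $r$ entries above $-d_J$, and that no active output exceeds
$y^*-d_J$. Under $\mathbb P_0$, these three conditions fail with probabilities
at most
\[
CK^{-\gamma/2},\qquad K(CMq)^{r+1},\qquad KMq\,d_J\,n^{1-\log K}.
\]
Each tends to zero as $K$ grows, uniformly in $N$ and $L$. So
$\mathbb P_0(\mathcal E)\ge4/5$ for large $K$.

Let $\bar\Delta_{w,j}$ be the conditional expectation of the gap of class $j$
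given the outputs, under type $w$. If $j$ is inactive, it equals
$p^\circ\ge a$. If $j$ is active, Bayes' rule gives, on $\mathcal E$,
\[
\bar\Delta_{w,j}
=\frac{ud_w\,\Lambda_{w,j}}{\sum_{i\text{ in the group of }j}\Lambda_{w,i}}
\ge\frac a2\,\Lambda_{w,j}.
\]
On $\mathcal E$, each active row misses at least one of the $J=r+1$ intervals
$[s_w,s_{w+1})$. For that $w$, properties (ii) and (iii) give
$\Lambda_{w,j}\ge n^{-rb_w}$. Therefore, on $\mathcal E$,
\[
\sum_{w=1}^Jn^{rb_w}Z_w\bar\Delta_{w,j}\ge\frac a4
\qquad\text{for every class }j.
\]

The mean added error of $\psi$ over type $w$ is
$\bar E_w=\Ex_0[Z_w\sum_j\psi_j\bar\Delta_{w,j}]$. It follows that
$\sum_wn^{rb_w}\bar E_w\ge a/5$. Hence some posterior vector, of some type $w$,
has $E_{add}(\psi)\ge a\,n^{-rb_w}/(5J)$. By Equation~\ref{eq:tailored} and
$n\ge90JD$, the quantity $DE^*_N$ is at most half of this bound. The other half
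is at least $cK^{-3/2}/\log K$, by Equation~\ref{eq:a}.

Finally, any large $K$ can be rounded down to the form $z^2n^J$ with a loss of
at most a factor of two, which our bound on $M$ allowed for. This proves the
following.

\begin{theorem}\label{th:lower}
For every $\gamma\in(0,1)$ and $D\ge1$ there are $c>0$ and $K_0$ with the
following property. For all $L\ge K\ge K_0$ and $N\ge1$ there is a zero-mean
unimodal error density such that every combiner $\psi$ of at most
$NK^{1-\gamma}$ classifiers, even one designed for this density, has
\[
E_{add}(\psi)\ge D\,E^*_N+\frac{c\,K^{-3/2}}{\log K}
\]
at some vector of posteriors.
\end{theorem}

\subsection{The Number of Classifiers Required}

We can now derive Equation~\ref{eq:main}. For the upper bound, take
$\delta=\varepsilon/2$ and $T=\min\{L,(2/\varepsilon)^{2/3}\}$. If $T=L$, then
$\max_ip_i\ge1/T$ always holds and Theorem~\ref{th:few} applies. Otherwise
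$T^{-3/2}=\varepsilon/2$ and Theorem~\ref{th:many} applies.

For the lower bound, use Theorem~\ref{th:lower} with $\gamma/2$ in place of
$\gamma$ and with $K=\lfloor Q^{1-\gamma/2}\rfloor$. For large $Q$ we have
$\varepsilon\le Q^{-3/2}<cK^{-3/2}/\log K$. Hence
$M(L,N,\varepsilon)>NK^{1-\gamma/2}\ge NQ^{1-\gamma}$.

\section{Discussion}\label{sec:disc}

Whether one combiner can serve in all circumstances depends on how many classes
compete at an input. Suppose that the largest posterior is bounded below, as it
is near a boundary between two dominant classes. Then a single rule matches
every monotone combiner within a constant factor, for every error distribution,
at a polylogarithmic cost in ensemble size. The proof of Theorem~\ref{th:few}
uses only independence and the fact that $P_i$ dominates $P_j$ stochastically
when $p_i\ge p_j$. That theorem therefore also covers errors that are not
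additive, provided this ordering holds.

When many classes are nearly tied, the doubt expressed in~\cite{tg99} is
justified, and the cost is polynomial. The upper bound assumes no knowledge of
the error distribution, while the lower bound allows full knowledge of it. Thus
knowing the error distribution would not change the exponent. The cost comes
from not knowing the sizes of the gaps between the posteriors.

Several limitations remain. Equation~\ref{eq:main} determines the exponents,
but leaves a factor $Q^{o(1)}$ and logarithms between the bounds. The constants
are large, and we make no claim about performance on small ensembles. The
density of Section~\ref{sec:lower} is specially constructed and depends on $N$
and $K$. The combiners that exploit it are thresholded $max$ rules, so
competing only with the plain average and order statistics may be cheaper.
Plurality voting among three or more classes is not monotone in our sense,
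since taking a vote from one rival can help another. Finally, we assumed
independent errors across both classes and classifiers. The corresponding
question for correlated errors is open.

\end{document}
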